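\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nlc}{n_{\mathrm{lc}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Globally $\varepsilon$-optimal design of lattice frame structures\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sizing a frame for minimum weight under compliance constraints is a non-convex problem, and the methods that certify global optimality have come with no polynomial bound on their cost. Here, we prove such a bound for planar and spatial frames that fill a regular lattice and whose element stiffnesses vary within a bounded ratio. Supports and loads are arbitrary. For a frame with $n$ elements, a deterministic algorithm returns a feasible design and a lower bound with a relative gap of at most $\varepsilon$ in $O(\varepsilon^{-6}n^3\log^2 n)+2^{\mathrm{poly}(1/\varepsilon)}n^{1+o(1)}$ operations. The algorithm rests on a uniformly stable multilevel system of locally supported self-stress modes. With the same modes, we show that the Lasserre hierarchy reaches any fixed accuracy at an order polylogarithmic in $n$, and we recover matching feasible designs whatever the shape of the set of minimizers. Finally, we prove that a polynomial dependence on $1/\varepsilon$ would imply $\mathrm{P}=\mathrm{NP}$. The approximation scheme also covers SIMP and black-and-white topology optimization on pixel and voxel grids with a fixed ersatz material.
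\end{abstract}

\section{Introduction}

The bending stiffness of a beam grows superlinearly with its cross-section area. For this reason, the minimum-weight design of frames lacks the convexity that makes truss design tractable \citep{BS04}. Local methods handle large frames but do not tell how much weight is wasted. Global methods do, but so far only for small structures.

One group of global methods is enumerative. \citet{Kanno16} treated cross-section catalogs by mixed-integer conic programming, and \citet{Toragay22} applied branch-and-bound to continuous cross-sections. That discrete sizing is NP-hard was observed for trusses by \citet{Yates82}.

A second group relies on the moment-sum-of-squares (MSOS) hierarchy \citep{Lasserre01,HL06}. \citet{Tyburec21} introduced it for compliance minimization of frames and shells. \citet{Tyburec22}, whose paper is our starting point, treated weight minimization. They scaled the first-order moments to a feasible design, compared its weight with the relaxation bound, and showed that the gap closes in the limit if the global minimizers form a convex set. Their examples, with at most $24$ elements, converged at orders two and three, and they left the acceleration of the method for future work. Later papers exploited term sparsity, which roughly doubled the size of the solvable instances \citep{Handa25a}, and the arrow structure of the matrix inequality \citep{Handa25b}.

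General theory does not say how these methods scale. The optimal convergence rates announced by \citet{TB26} describe a fixed problem as the order grows, with constants that depend on the problem. Guarantees for sparse polynomial optimization are exponential in the treewidth \citep{BM18}; see \citet{BG26} for the treatment of coupling constraints. A $d$-dimensional lattice with $n$ elements has treewidth of order $n^{1-1/d}$. The closest approximation scheme known to us is that of \citet{Chan19} for a scalar analogue, the design of a resistor network with two terminals. It requires a series-parallel graph, which has treewidth two.

\subsection{Aims and novelty}

We ask whether certified global $\varepsilon$-optimality can be reached at a cost polynomial in the size of the frame. We answer this question for lattice frames with a bounded stiffness range, the usual model of a multi-story, multi-bay building.
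\begin{enumerate}
\item For every fixed $\varepsilon$, a feasible design and a matching lower bound can be computed in $O(n^3\log^2n)$ operations (Theorem~\ref{th:main}). The cubic term is linear algebra. The non-convex search itself takes almost linear time.
\item The MSOS hierarchy has a gap of at most $\varepsilon$ at the order $(\varepsilon^{-1}\log n)^{O(\log(2/\varepsilon))}$, provided that the heaviest design meets the compliance bounds with a relative margin $\varepsilon$ (Theorem~\ref{th:sos}). The set of minimizers need not be convex.
\item The problem is NP-hard on this class, and it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).
\end{enumerate}
To the best of our knowledge, no polynomial-time approximation scheme was known for frames of unbounded treewidth, or for SIMP topology optimization.

The obstacle is that elasticity is non-local. Resizing one element changes the forces in all the others, and cutting a small fraction of the elements may destroy the load path. We therefore leave the structure intact and cut the space of force fields. Theorem~\ref{th:modes} expands every self-stress in locally supported modes, with constants independent of the size of the structure and of its supports. After a small share of these modes is discarded, the rest are arranged in a tree.

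Several ingredients are borrowed. The low-rank approximation of harmonic fields is due to \citet{BH03} and \citet{BL11}. Stable multilevel splittings come from multigrid theory \citep{BPX90,Xu92}; see \citet{Owhadi17} for operator-adapted ones. We use shifted dissections as \citet{Arora98} does, with the deterministic shifts of \citet{Chan98}, and we discard badly placed modes in the manner of \citet{NTV03}. Our rounding of relaxations builds on sampling along a tree \citep{WJ04} and on conditioning \citep{BRS11}.

Section~\ref{sec:msos} recalls the hierarchy. Sections~\ref{sec:problem} and~\ref{sec:compliance} state the problem and rewrite it in terms of forces. Section~\ref{sec:modes} constructs the modes, which we use for the algorithm in Section~\ref{sec:dp} and for the hierarchy in Section~\ref{sec:order}. Section~\ref{sec:examples} gives examples, including the hard ones, and Section~\ref{sec:discussion} discusses the limitations.

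\section{Moment-sum-of-squares hierarchy}\label{sec:msos}

Consider minimizing a polynomial $w(x)$ over $x\in[-1,1]^n$ subject to polynomial matrix inequalities $G_j(x)\succeq0$. A linear functional $\cL$ on the polynomials of degree at most $2r$ is \emph{feasible at order $r$} if $\cL(1)=1$ and
\begin{equation}\label{eq:relax}
\cL(g^2)\ge0,\qquad \cL\big(g^2(1-x_e^2)\big)\ge0,\qquad \cL(v^\T G_jv)\ge0
\end{equation}
for all $e$ and $j$, all polynomials $g$, and all polynomial vectors $v$ for which the degrees of the factors add up to at most $2r$. These conditions say that the moment and localizing matrices are positive semidefinite. The $r$-th relaxation gives the lower bound $w^{(r)}=\inf_\cL\cL(w)$.

For polynomial vectors, $\|v\|_\cL=\cL(v^\T v)^{1/2}$ is a seminorm. For a polynomial $g=\sum_\alpha g_\alpha x^\alpha$, we also use the submultiplicative norm $\|g\|_*=\sum_\alpha|g_\alpha|2^{|\alpha|}$. Logarithms are to base two.

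A symmetric matrix polynomial in one variable $y$, of degree at most $2k$ and positive semidefinite on $[-1,1]$, equals $\Sigma_0+(1-y^2)\Sigma_1$ with matrix sums of squares of degrees at most $2k$ and $2k-2$ \citep{DS02}. This has the following immediate consequence.

\begin{proposition}\label{prop:block}
Let $M(x)$ be block diagonal. Suppose that its $e$-th block is a symmetric matrix polynomial in $x_e$ alone, of degree at most $2k$ and positive semidefinite on $[-1,1]$. Then $\cL(v^\T Mv)\ge0$ whenever $r\ge k+\deg v$.
\end{proposition}

Conditions \eqref{eq:relax} do not include products of constraints. We recover some of them by a device of \citet{BS24}.

\begin{proposition}\label{prop:products}
Let $\|g_i\|_*\le1$ for all $i$, and let $\sum_i\deg g_i\le m$ with $m\ge1$. Then $\cL\big(g^2\prod_i(1+g_i)\big)\ge0$ whenever $r\ge\deg g+m\lceil\log 2m\rceil$.
\end{proposition}
\begin{proof}
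Each $1+g_i$ is a non-negative combination of $1$ and of polynomials $1\pm(x/2)^\alpha$. By the identity $2(1\pm yz)=(1+y)(1\pm z)+(1-y)(1\mp z)$, it suffices to treat a product of at most $m$ factors $2\pm x_e$. Put $k=\lceil\log2m\rceil$ and $\Gamma=4^k-\sum_ex_e^{2k}$, where the sum runs over the variables of this product.

The univariate polynomial $2\pm y-(4^k-y^{2k})/(k4^k)$ is convex and has a double zero at $y=\mp2$, so it is a sum of squares. Hence every factor has the form $\sigma_0+\sigma_1\Gamma$ with sums of squares $\sigma_0,\sigma_1$. The product then has the same form, with terms of degree at most $2km$. Finally, $\Gamma$ is a non-negative constant plus $\sum_e(1-x_e^2)(1+x_e^2+\dots+x_e^{2k-2})$, so \eqref{eq:relax} applies.
\end{proof}

\section{Methods}

\subsection{Optimization problem formulation}\label{sec:problem}

The structure has $n\ge4$ elements. Element $e$ has a design variable $a_e\in[a_e^-,a_e^+]$ with $a_e^-\ge0$, the weight $\rho_e\ell_ea_e$ with $\rho_e\ell_e>0$, and the stiffness matrix
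\begin{equation}\label{eq:stiffness}
K_e(a_e)=K_e^{(0)}+K_e^{(1)}a_e+K_e^{(2)}a_e^2+K_e^{(3)}a_e^3,\qquad K_e^{(i)}\succeq0 .
\end{equation}
Load case $j\in\{1,\dots,\nlc\}$ fixes an arbitrary set of degrees of freedom and applies arbitrary forces $f_j$ to the others. Let $U_j$ be the space of admissible displacements and $\mathbf K_j(a)$ the restriction of $\sum_eK_e(a_e)$ to it. We study the problem
\begin{subequations}\label{eq:problem}
\begin{align}
w^*=\min_a\;& w(a)=\sum_{e=1}^n\rho_e\ell_ea_e\\
\mathrm{s.t.}\;& c_j(a)=f_j^\T \mathbf K_j(a)^{-1}f_j\le\overline c_j,\quad j=1,\dots,\nlc,\label{eq:constraint}\\
& a^-\le a\le a^+ .
\end{align}
\end{subequations}
This is the problem of \citet{Tyburec22} with bounds on the cross-sections. We make three assumptions.

\begin{assumption}[solvability]\label{ass:solvable}
For all $j$, $\mathbf K_j(a^+)\succ0$ and $c_j(a^+)<\overline c_j$.
\end{assumption}

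\begin{assumption}[bounded contrast]\label{ass:contrast}
There is $\kappa\ge1$ such that $K_e(a_e^+)\preceq\kappa K_e(a_e^-)$ for all $e$.
\end{assumption}

\begin{assumption}[lattice geometry]\label{ass:lattice}
Let $d\in\{2,3\}$. There is $\gamma\ge1$ with the following properties.
\begin{enumerate}
\item The node set $V$ consists of the integer points of a union of at most $\gamma$ axis-parallel cubes in $[0,n]^d$, with integer corners and arbitrary positive side lengths. Nodes carry translations and possibly rotations.
\item The nodes of element $e$ lie in $\xi_e+\{0,1\}^d$ for an \emph{anchor} $\xi_e\in V$. At most $\gamma$ elements share an anchor, and the units are chosen so that $\|K_e(a_e^+)\|\le1$.
\item Every unit cell of these cubes is rigid. That is, the squared Euclidean distance of a displacement $u$ of its nodes from the infinitesimal rigid motions is at most $\gamma\sum_eu^\T K_e(a_e^+)u$, summed over the elements whose nodes all lie in the cell.
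\end{enumerate}
\end{assumption}

Throughout, $C$ and $O(\cdot)$ denote constants that depend only on $d$, $\gamma$, $\kappa$ and $\nlc$. Distances in $\mathbb R^d$ are taken in the maximum norm. We count arithmetic operations, square roots and comparisons of real numbers. Optimality gaps are measured relative to
\[
W=w(a^+)-w(a^-).
\]
If $a^+\le\lambda a^-$, then $W\le\lambda w^*$, and Assumption~\ref{ass:contrast} holds with $\kappa=\lambda^3$.

\subsection{Properties of the compliance function}\label{sec:compliance}

We omit the index $j$ when a single load case is discussed. Factor $K_e(a_e^+)=B_e^\T B_e$ with $B_e$ of full row rank. Then $K_e(a_e)=B_e^\T D_e(a_e)B_e$, where $D_e$ is a cubic polynomial with positive semidefinite coefficients. Stack the $B_e$ into $B$, and put the $D_e$ on the diagonal of $D(a)$. We have
\[
D(a^+)=I,\qquad \kappa^{-1}I\preceq D(a)\preceq I\quad\text{for } a^-\le a\le a^+ .
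\]
A \emph{force field} is a vector $q=(q_e)_e$ with one entry for each row of $B$. It equilibrates the load if $q^\T Bu=f^\T u$ for all $u\in U$. The \emph{self-stresses} form the space $S=(BU)^\perp$, and $\Pi$ denotes the orthogonal projection onto $S$.

Let $q^0=B\mathbf K(a^+)^{-1}f$. Then $q^0\perp S$ and $\|q^0\|^2=c(a^+)$, and the equilibrated fields are $q^0+S$. By the principle of minimum complementary energy,
\begin{equation}\label{eq:complementary}
c(a)=\min_{q\in q^0+S}q^\T D(a)^{-1}q=c(a^+)+\Delta(a),\qquad \Delta(a)=\min_{s\in S}J(a,s),
\end{equation}
where
\[
J(a,s)=\|s\|^2+(q^0+s)^\T N(a)(q^0+s),\qquad N(a)=D(a)^{-1}-I .
\]
Constraint \eqref{eq:constraint} thus reads $\Delta_j(a)\le\overline\Delta_j$ with $\overline\Delta_j=\overline c_j-c_j(a^+)>0$. The function $J$ is defined for all force fields $s$ and is a sum of non-negative element contributions. Since $0\preceq N\preceq(\kappa-1)I$,
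\begin{equation}\label{eq:lipschitz}
\big|J(a,s)^{1/2}-J(a,s')^{1/2}\big|\le\sqrt\kappa\,\|s-s'\| .
\end{equation}

\citet{Tyburec22} restore feasibility by scaling all areas. Scaling could violate the upper bounds here, so we move towards $a^+$ instead.

\begin{proposition}\label{prop:repair}
Let $\theta\in(0,1)$ and $\Delta_j(a)\le(1+\theta^3/\kappa)\overline\Delta_j$ for all $j$. Then $a'=a+\theta(a^+-a)$ is feasible for \eqref{eq:problem}, and $w(a')\le w(a)+\theta W$.
\end{proposition}
\begin{proof}
The weight bound is clear. The binomial formula gives $(a_e')^i-a_e^i\ge\theta^3\big((a_e^+)^i-a_e^i\big)$ for $i\le3$. Hence $D(a')\succeq(1-\theta^3)D(a)+\theta^3I$, and convexity of the inverse gives $N(a')\preceq(1-\theta^3)N(a)$.

Let $s$ attain $\Delta(a)$, and put $E=(q^0+s)^\T N(a)(q^0+s)$. Optimality gives $s=-\Pi N(a)(q^0+s)$, so $\|s\|^2\le(\kappa-1)E$ and $\Delta(a)\le\kappa E$. Therefore,
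\[
\Delta(a')\le J(a',s)\le\Delta(a)-\theta^3E\le(1-\theta^3/\kappa)\Delta(a)\le\overline\Delta.\qedhere
\]
\end{proof}

\subsection{Multilevel self-stress modes}\label{sec:modes}

\subsubsection{Force fields inside a cube}

From now on, cubes are axis-parallel and half-open. For $X\subset\mathbb R^d$, let $1_X$ be the projection that keeps the forces of the elements anchored in $X$. Let $S_X$ be the space of self-stresses supported in $X$, and let $P_X$ be the orthogonal projection onto it. A field supported in $X$ is a self-stress exactly when it is orthogonal to $1_XBU$. Hence $1_X-P_X$ is the orthogonal projection onto $1_XBU$.

Let $H_X$ be the orthogonal projection onto the smaller space $(1_X-P_X)S$. Then
\begin{equation}\label{eq:H}
H_Xs=1_Xs-P_Xs\qquad\text{for all }s\in S .
\end{equation}
The fields in the range of $H_X$ are both compatible and equilibrated inside $X$. The next statement is a form of Saint-Venant's principle for them.

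\begin{proposition}\label{prop:caccioppoli}
Let $\theta\in(0,1/2)$ and let $X$ be a cube of side $L$. Let $X^\circ$ consist of the points at distance at least $\theta L$ from the complement of $X$. Then $H_X=F_X+Z_X$, where $F_X$ and $Z_X$ are orthogonal projections, $\operatorname{rank}F_X\le C\theta^{-3d}$, and
\begin{equation}\label{eq:Z}
\|Z_Xv\|\le\|1_{X\setminus X^\circ}v\|+\theta\|1_Xv\|\qquad\text{for all }v .
\end{equation}
\end{proposition}
\begin{proof}
Put $\ell=c_0\theta^3L$ with a small constant $c_0\le1/20$. If $\ell<1$, then $X$ contains at most $C\theta^{-3d}$ elements, and we take $F_X=H_X$. Assume that $\ell\ge1$.

Choose a $2/(\theta L)$-Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $X^\circ$ and vanishes within distance $\theta L/2$ of the complement of $X$. For a nodal field $v$, define $(\Gamma v)_e=B_e\big((\chi-\chi(\xi_e))v\big)$. Let $V'$ be the set of nodes of those elements for which $\chi$ is non-zero at the anchor or at a node. Then $\Gamma v$ depends only on $v|_{V'}$, and $\|\Gamma v\|\le C(\theta L)^{-1}\|v\|_{V'}$.

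Cover $V'$ by at most $C(L/\ell)^d$ disjoint cubes of side $\ell$ that meet it. Their $3\ell$-neighborhoods lie in $X$ and have bounded overlap. Applying the discrete Korn inequality of Appendix~\ref{app:korn} to each of them gives a space $\mathcal R$ of nodal fields with $\dim\mathcal R\le C(L/\ell)^d$ and
\[
\min_{v\in\mathcal R}\|u-v\|_{V'}\le C\ell\,\|1_XBu\|\qquad\text{for all }u .
\]
Let $Z_X$ project onto the fields in the range of $H_X$ that are orthogonal to $\Gamma\mathcal R$. Then $F_X=H_X-Z_X$ has rank at most $\dim\mathcal R$.

Take $h$ in the range of $Z_X$. We can write $h=1_Xs=1_XBu$ with $s\in S$ and $u\in U$. Whatever the supports are, $\chi u$ belongs to $U$. Moreover, $B(\chi u)$ is supported in $X$. Therefore,
\[
0=s^\T B(\chi u)=h^\T B(\chi u)=\sum_e\chi(\xi_e)\|h_e\|^2+h^\T\Gamma u .
\]
In the last term we may subtract any $v\in\mathcal R$ from $u$. It follows that
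\[
\|1_{X^\circ}h\|^2\le C\frac{\ell}{\theta L}\|h\|^2\le\theta^2\|h\|^2
\]
if $c_0$ is small. Thus $\|Z_X1_{X^\circ}\|=\|1_{X^\circ}Z_X\|\le\theta$, which implies \eqref{eq:Z}.
\end{proof}

\subsubsection{Construction of the modes}

Set $b=120\,d\,2^d$ and $L_k=b^k$. At level $k\ge1$, we use $b$ partitions of space. The $i$-th one, $0\le i<b$, consists of the cubes
\[
iL_{k-1}(1,\dots,1)+L_k\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d .
\]
Every multiple of $L_{k-1}$ is a face coordinate of exactly one of these partitions. Let $\mathcal X_k$ be the family of their cubes that contain an anchor. For $X\in\mathcal X_k$, let $X^+$ be the concentric cube of side $2L_k$. The number of levels, $\Lambda=O(\log n)$, is the least integer with $L_{\Lambda-1}>n$. At levels $k\ge\Lambda$, each partition has one cube that contains all anchors.

Apply Proposition~\ref{prop:caccioppoli} with $\theta=1/b$ and define
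\[
A_k=\frac1b\sum_{X\in\mathcal X_k}P_X,\qquad F_k=\frac1b\sum_{X\in\mathcal X_k}F_X,\qquad Z_k=\frac1b\sum_{X\in\mathcal X_k}Z_X,\qquad R_k=F_k+Z_k .
\]
These symmetric operators lie between $0$ and $I$ and enlarge supports by less than $L_k$. By \eqref{eq:H}, $R_k=I-A_k$ on $S$, so $R_kS\subset S$. A point lies in $X\setminus X^\circ$ for at most $2d$ cubes $X\in\mathcal X_k$. Convexity and \eqref{eq:Z} therefore give
\begin{equation}\label{eq:eta}
\|Z_kv\|^2\le\frac1b\sum_{X\in\mathcal X_k}\|Z_Xv\|^2\le\Big(\frac{4d}b+\frac2{b^2}\Big)\|v\|^2\le\eta^2\|v\|^2,\qquad \eta^2=\frac1{24\cdot2^d}.
\end{equation}

For $X\in\mathcal X_1$, put $S_X'=S_X$. For $X\in\mathcal X_k$ with $2\le k\le\Lambda$, let $S_X'\subset S_X$ be the range of $P_XF_{k-1}$. Only boundedly many cubes of $\mathcal X_{k-1}$ meet $X$, so $\dim S_X'\le C$ in all cases. The \emph{modes} of $X$ are the fields
\begin{equation}\label{eq:modes}
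\psi=b^{-1/2}R_1R_2\cdots R_{k-1}v,
\end{equation}
where $v$ runs through an orthonormal basis of $S_X'$. Let $\Psi^k$ be the matrix whose columns are the modes of level $k$, and let $\Psi=(\Psi^1,\dots,\Psi^\Lambda)$.

\begin{theorem}\label{th:modes}
Every cube $X$ has at most $C$ modes. They are self-stresses supported in $X^+$, and
\begin{equation}\label{eq:frame}
\tfrac14\Pi\preceq\Psi\Psi^\T\preceq\Pi .
\end{equation}
In particular, $\|\Psi\|\le1$, and every $s\in S$ equals $\Psi z$ for some $z$ with $\|z\|\le2\|s\|$.
\end{theorem}
\begin{proof}
The support claim follows from $L_1+\dots+L_{k-1}\le L_k/2$. It remains to prove \eqref{eq:frame} on $S$. For $s\in S$, define
\[
s_0=s,\qquad s_k=R_ks_{k-1},\qquad E_k=s_{k-1}^\T A_ks_{k-1}=\frac1b\sum_{X\in\mathcal X_k}\|P_Xs_{k-1}\|^2 .
\]
We have $s_\Lambda=0$, and $\|s_{k-1}\|^2-\|s_k\|^2=2E_k-\|A_ks_{k-1}\|^2$ lies between $E_k$ and $2E_k$. With $E=\sum_kE_k$, this gives
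\begin{equation}\label{eq:energy}
E\le\|s\|^2\le2E .
\end{equation}
Let $P_X'$ project onto $S_X'$, and put $P_X''=P_X-P_X'$. A mode \eqref{eq:modes} satisfies $\psi^\T s=b^{-1/2}v^\T s_{k-1}$. Hence
\[
\|\Psi^\T s\|^2=E-E'',\qquad E''=\sum_{k=2}^\Lambda\frac1b\sum_{X\in\mathcal X_k}\|P_X''s_{k-1}\|^2 .
\]
In view of \eqref{eq:energy}, it suffices to show that $E''\le E/2$.

Let $X\in\mathcal X_k$ with $k\ge2$. The symmetric operator $R_{k-1}$ maps $S_X$ into $S_{X^+}$, so $P_XR_{k-1}=P_XR_{k-1}P_{X^+}$. Also, $P_X''F_{k-1}=0$ by the choice of $S_X'$. Consequently,
\begin{equation}\label{eq:key}
\|P_X''s_{k-1}\|=\|P_X''Z_{k-1}P_{X^+}s_{k-2}\|\le\eta\,\|P_{X^+}s_{k-2}\| .
\end{equation}
We split $s_{k-2}=A_{k-1}s_{k-2}+A_ks_{k-1}+s_k$. A point lies in at most $2^db$ of the cubes $X^+$, so
\begin{equation}\label{eq:overlap}
\frac1b\sum_{X\in\mathcal X_k}\|P_{X^+}v\|^2\le2^d\|v\|^2\qquad\text{for all }v .
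\end{equation}
For the first two terms of the splitting, the right-hand side is at most $2^dE_{k-1}$ and $2^dE_k$, respectively.

For the third term, note that at most $2d\le b/2$ of the partitions of level $k+1$ split $X^+$. Thus at least $b/2$ cubes $X'\in\mathcal X_{k+1}$ contain $X^+$, and $P_{X^+}=P_{X^+}P_{X'}$ for each of them. Applying \eqref{eq:overlap} to $v=P_{X'}s_k$ gives
\[
\frac1b\sum_{X\in\mathcal X_k}\|P_{X^+}s_k\|^2\le\frac2b\sum_{X'\in\mathcal X_{k+1}}\frac1b\sum_{X\in\mathcal X_k}\|P_{X^+}P_{X'}s_k\|^2\le2^{d+1}E_{k+1}.
\]
Inserting the three bounds into \eqref{eq:key}, we conclude that
\[
E''\le3\cdot2^d\eta^2\sum_{k\ge2}(E_{k-1}+E_k+2E_{k+1})\le12\cdot2^d\eta^2E=E/2 .\qedhere
\]
\end{proof}

\subsubsection{Arranging the modes in a tree}\label{sec:tree}

Let $p$ be a positive integer coprime to $b$. For $0\le i<p$, the $i$-th \emph{dissection} has at level $k\in\{1,\dots,\Lambda\}$ the \emph{blocks}
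\[
2iL_\Lambda(1,\dots,1)+2pL_k\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d .
\]
Blocks of different levels are nested, and a single block of level $\Lambda$ contains all anchors. The blocks that contain an anchor thus form a rooted tree. We append the elements as its leaves. Every vertex of the tree has at most $Cp^d$ children.

A mode of $X\in\mathcal X_k$ is \emph{kept} if $X^+$ lies in one block of level $k$, and it is then assigned to that block. Otherwise, it is \emph{lost}. A block receives at most $Cp^d$ modes.

\begin{proposition}\label{prop:lost}
Each mode is lost in at most $d$ of the $p$ dissections.
\end{proposition}
\begin{proof}
The face coordinates at level $k$ form the set $2L_k(ib^{\Lambda-k}+p\mathbb Z)$. As $b$ is invertible modulo $p$, each multiple of $2L_k$ occurs for exactly one $i$. In each direction, at most one such multiple splits $X^+$.
\end{proof}

A block is affected by the modes of up to $\Lambda$ levels. The next statement shows that their combined effect can be described by far fewer numbers.

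\begin{proposition}\label{prop:lowrank}
Fix a dissection and an integer $t\ge1$. Every block $Y$ has a space $\mathcal Q_Y$ of force fields supported in $Y$, with $\dim\mathcal Q_Y\le Cp^dt$, such that the following holds. If $Q_k$ is the orthogonal projection onto the sum of these spaces over the blocks of level $k$, then
\[
\Big\|(I-Q_k)\sum_{l\ge k}\Psi^lz^l\Big\|\le\sqrt\Lambda\,\eta^t\|z\|\qquad\text{for all }z=(z^1,\dots,z^\Lambda).
\]
\end{proposition}
\begin{proof}
For $Y$ of level $k$, let $\mathcal Q_Y$ be spanned by the ranges of
\[
1_Y\Psi^l\quad\text{and}\quad 1_YR_1\cdots R_{k-1}Z_k\cdots Z_{l-1}F_l,\qquad k\le l\le\min\{k+t-1,\Lambda\}.
\]
A cube $X\in\mathcal X_l$ contributes to these ranges only if $X^+$ meets $Y$. There are at most $Cp^d$ such cubes, and each contributes at most $C$ dimensions.

The terms with $l<k+t$ are annihilated by $I-Q_k$. For the others, write $\Psi^l=R_1\cdots R_{l-1}M_l$, where $M_lM_l^\T=b^{-1}\sum_{X\in\mathcal X_l}P_X'\preceq I$. Their sum is thus $R_1\cdots R_{k+t-1}v$ with $\|v\|\le\sqrt\Lambda\|z\|$. Now use
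\[
R_k\cdots R_{k+t-1}=Z_k\cdots Z_{k+t-1}+\sum_{l=k}^{k+t-1}Z_k\cdots Z_{l-1}F_lR_{l+1}\cdots R_{k+t-1}.
\]
The operator $(I-Q_k)R_1\cdots R_{k-1}$ annihilates the last sum. The remaining product has norm at most $\eta^t$ by \eqref{eq:eta}.
\end{proof}

\subsection{Lower and upper bounds by dynamic programming}\label{sec:dp}

We first consider finitely many cross-sections.

\begin{theorem}\label{th:catalog}
Let Assumptions~\ref{ass:solvable}--\ref{ass:lattice} hold, let $\varepsilon\in(0,1)$, and restrict each $a_e$ to a catalog of at most $n_\mathrm c$ values in $[a_e^-,a_e^+]$. There is a deterministic algorithm that uses
\[
O(\varepsilon^{-2}n^3\log^2n)+2^{O(\varepsilon^{-2d-1})}\,n_\mathrm c\,n^{1+o(1)}
\]
operations and either reports failure or returns a catalog design $\hat a$ with $\Delta_j(\hat a)\le(1+\varepsilon)\overline\Delta_j$ for all $j$. If the catalog problem is feasible, the algorithm returns a design, and $w(\hat a)$ does not exceed the optimal weight. The term $o(1)$ does not depend on $\varepsilon$.
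\end{theorem}
\begin{proof}
Rescale each load case so that $\overline\Delta_j=1$. Let $\tau$ be a sufficiently small constant multiple of $\varepsilon$, and put $\delta=\tau/(8\Lambda)$. Choose $p=O(\tau^{-2})$ coprime to $b$ with $p\ge4d\nlc/\tau^2$, and let $t$ be the least integer with $\sqrt\Lambda\eta^t\le\delta$.

Let $n_0=O(n\Lambda)$ bound the number of rows of $B$, of modes, and of tree vertices. Let $\mathbb G$ consist of $0$ and the numbers $\pm9(1+\delta)^{-i}$, $i=0,1,\dots$, up to the first one of modulus at most $\delta/n_0$. Then $|\mathbb G|=O(\delta^{-1}\log(n/\delta))$. If $v$ has at most $n_0$ coordinates, each of modulus at most $9$, rounding them towards zero to $\mathbb G$ changes $v$ by at most $\delta\|v\|+\delta$.

\emph{Step 1: a discrete problem on the tree.} Fix a dissection. A \emph{candidate} consists of a catalog design $a$ and, for each load case, a coefficient vector $z_j$ with entries in $\mathbb G$ that vanishes on the lost modes. For each load case, it determines the fields
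\begin{equation}\label{eq:recursion}
y^{\Lambda+1}=0,\qquad y^k=\operatorname{round}\big(Q_k(y^{k+1}+\Psi^kz^k)\big).
\end{equation}
Here, the coordinates in fixed orthonormal bases of the spaces $\mathcal Q_Y$ are rounded towards zero to $\mathbb G$. We claim that
\begin{equation}\label{eq:tracking}
\|z\|\le3\quad\Longrightarrow\quad\|y^1-\Psi z\|\le\tau .
\end{equation}
Indeed, put $\bar y^k=\sum_{l\ge k}\Psi^lz^l$, so that $\|\bar y^k\|\le3$. The vector rounded in \eqref{eq:recursion} is $Q_k\bar y^k+Q_k(y^{k+1}-\bar y^{k+1})$. As long as $\|y^{k+1}-\bar y^{k+1}\|\le1$, its norm is at most $4$, and the rounding error is at most $5\delta$. Proposition~\ref{prop:lowrank} then gives $\|y^k-\bar y^k\|\le\|y^{k+1}-\bar y^{k+1}\|+8\delta$, and \eqref{eq:tracking} follows by induction.

A candidate has $2\nlc$ \emph{costs}, namely $J_j(a,y_j^1)$ and $\|z_j\|^2$. Each is a sum of non-negative terms attached to the vertices of the tree. We accumulate these sums from the leaves to the root, round up to $\mathbb G$ at every vertex, and reject the candidate if a partial sum exceeds $9$. A true cost $c$ is thereby replaced with a number between $c$ and $(1+\delta)^{\Lambda+1}(c+\delta)\le(1+\tau)(c+\tau)$. We \emph{accept} a candidate that is not rejected if all its rounded costs $J_j$ are at most
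\[
\overline J=(1+\tau)\big((1+3\sqrt\kappa\,\tau)^2+\tau\big).
\]
The algorithm returns the design of a lightest accepted candidate over all $p$ dissections, if there is one.

\emph{Step 2: accepted designs are nearly feasible.} An accepted candidate has $\|z_j\|\le3$. Since $\Psi_jz_j\in S_j$, \eqref{eq:lipschitz} and \eqref{eq:tracking} give
\[
\Delta_j(a)^{1/2}\le J_j(a,\Psi_jz_j)^{1/2}\le\overline J^{1/2}+\sqrt\kappa\,\tau\le(1+\varepsilon)^{1/2}.
\]

\emph{Step 3: every feasible design occurs in an accepted candidate.} Let $a$ be feasible, and let $s_j$ attain $\Delta_j(a)\le1$. Then $\|s_j\|\le1$, so $s_j=\Psi_jz_j$ with $\|z_j\|\le2$ by Theorem~\ref{th:modes}. By Proposition~\ref{prop:lost}, in some dissection the squares of the lost coefficients of all load cases sum to at most $4d\nlc/p\le\tau^2$. Set these coefficients to zero. Round the others towards zero, which changes each $z_j$ by a further $3\delta\le\tau$ at most. By \eqref{eq:tracking}, the resulting candidate has $\|y_j^1-s_j\|\le3\tau$. Its costs are thus at most $(1+3\sqrt\kappa\tau)^2$ and $4$, and it is accepted when $\tau$ is small.

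\emph{Step 4: finding the lightest accepted candidate.} The \emph{state} of a block $Y$ of level $k$ is the list of coordinates of $1_Yy_j^k$ for all $j$. Each kept mode is supported in its block. By \eqref{eq:recursion}, the state of $Y$ is therefore determined by the state of its parent and by the coefficients assigned to $Y$. The cost terms of an element are determined by $a_e$ and by the state of its parent.

For each vertex, each state of its parent, and each vector in $\mathbb G^{2\nlc}$, we tabulate the least weight of a choice in the subtree that has this vector of rounded costs. At a leaf, we scan the catalog. At a block, we enumerate its coefficients and the cost vectors of its children, and add up the entries of the children. The answer is read at the root, whose parent state is zero.

The work per vertex is at most $n_\mathrm c|\mathbb G|^{Cp^dt}$. Both $t$ and $\log|\mathbb G|$ are $O(\log\tau^{-1}+\log\log n)$. By Young's inequality,
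\[
p^dt\log|\mathbb G|\le C\tau^{-2d}(\log\tau^{-1}+\log\log n)^2\le C\tau^{-2d-1}+C(\log\log n)^{4d+2}.
\]
There are $p$ trees with $O(n\Lambda)$ vertices each, which gives the second term of the operation count.

The projections, modes and spaces $\mathcal Q_Y$ are obtained by matrix products and Gram--Schmidt orthogonalization. We need $O(\Lambda^2)$ matrices of order $O(n)$. Forming one of them, or orthogonalizing its restrictions to all cubes or blocks of one level, costs $O(n^3)$. Over all dissections, this gives the first term.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:solvable}--\ref{ass:lattice} hold and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that computes a feasible design $a$ for \eqref{eq:problem} and a number $\underline w$ with
\[
\underline w\le w^*\le w(a)\le\underline w+\varepsilon W
\]
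in $O(\varepsilon^{-6}n^3\log^2n)+2^{O(\varepsilon^{-6d-3})}n^{1+o(1)}$ operations.
\end{theorem}
\begin{proof}
Put $\theta=1/\lceil2/\varepsilon\rceil$ and take the catalogs $\{a_e^-+i\theta(a_e^+-a_e^-):i=0,\dots,1/\theta\}$. Rounding an optimal design upwards keeps it feasible and adds at most $\theta W$ to its weight. Apply Theorem~\ref{th:catalog} with the accuracy $\theta^3/\kappa$. Its output satisfies $\underline w:=w(\hat a)-\theta W\le w^*$. Proposition~\ref{prop:repair} turns $\hat a$ into a feasible design of weight at most $\underline w+2\theta W$.
\end{proof}

For the rest of this section, we use the scaled variables $x_e\in[-1,1]$ given by
\[
a_e=a_e^-+\tfrac12(1+x_e)(a_e^+-a_e^-).
\]
The entries of $D_e$ are then cubics in $x_e$ that are bounded by $1$ on $[-1,1]$. Their coefficients are therefore bounded, and $D_e$ and $D_e^{-1}$ are $C$-Lipschitz on $[-1,1]$.

\begin{corollary}\label{cor:compliance}
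Let $\mathbf K_j(a^+)\succ0$ for all $j$, and let Assumptions~\ref{ass:contrast} and~\ref{ass:lattice} hold. Consider a feasible problem of minimizing $\max_jc_j(a)$ subject to $w(a)\le\overline w$, with continuous variables or with catalogs of bounded size. A design that meets the weight bound and is optimal up to a factor $1+\varepsilon$ can be computed in $\varepsilon^{-O(1)}O(n^3\log^2n)+2^{O(\varepsilon^{-2d-1})}n^{1+o(1)}$ operations.
\end{corollary}
\begin{proof}
Rounding each $x_e$ downwards to a grid of step at most $\varepsilon$ keeps the weight bound and increases the compliances by a factor $1+O(\varepsilon)$. So it suffices to treat catalogs. The optimum $c^*$ lies in $[c^0,\kappa c^0]$, where $c^0=\max_jc_j(a^+)$ may be assumed positive. Run Theorem~\ref{th:catalog} with all $\overline c_j$ equal to $(1+\varepsilon)^ic^0$, for $i=1,2,\dots$, until this value exceeds $\kappa c^0$. The first value that is at least $c^*$ yields a design of weight at most $\overline w$ and compliance at most $(1+\varepsilon)^2c^*$. Return the best output that meets the weight bound, and rescale $\varepsilon$.
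\end{proof}

\subsection{Relaxation order of the moment-sum-of-squares hierarchy}\label{sec:order}

As in \citet{Tyburec22}, we write \eqref{eq:constraint} as
\begin{equation}\label{eq:pmi}
G_j(x)=\begin{pmatrix}\overline c_j&-f_j^\T\\-f_j&\mathbf K_j(x)\end{pmatrix}\succeq0
\end{equation}
and apply the hierarchy of Section~\ref{sec:msos}. No variables or constraints are added. The modes enter only the analysis and the recovery of designs.

\subsubsection{Polynomial trial forces}

Rescale the load cases so that $\overline c_j=1$. Then $\|q_j^0\|\le1$. Let $\tau\in(0,1/2)$ and $m=\lceil C\log\tau^{-1}\rceil$ with a sufficiently large constant. The block-diagonal matrix polynomial $T(x)=\sum_{l=0}^m(I-D(x))^l$ commutes with $D$, and on $[-1,1]^n$ it satisfies
\begin{equation}\label{eq:T}
I\preceq T\preceq D^{-1}\preceq\kappa I,\qquad\|D^{-1}-T\|\le\tau^2 .
\end{equation}
For each load case, perform $m$ gradient steps on the complementary energy:
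\[
z^{(0)}=0,\qquad \varrho^{(i)}=\Psi^\T T(q^0+\Psi z^{(i)}),\qquad z^{(i+1)}=z^{(i)}-\varrho^{(i)}/\kappa .
\]
Put $z=z^{(m)}$, $q=q^0+\Psi z$ and $h=q^\T Tq$. These are polynomials in $x$ of degree $O(m^2)$. We index the modes by $\alpha$ and set
\[
\beta_\alpha=\|z_\alpha\|_*,\qquad \mu_e=\|q_e^0\|+\sum_\alpha\beta_\alpha\|\psi_{\alpha,e}\| .
\]

\begin{proposition}\label{prop:trial}
There is $\Theta=(\Lambda/\tau)^{O(m)}$ with $\Theta\ge\Lambda/\tau$, $\kappa\sum_{j,e}\mu_{j,e}^2\le\Theta$ and $\|h_j\|_*\le\Theta$ for all $j$. Moreover, there is a constant $C_1$ such that every $\cL$ feasible at order $r\ge Cm^2+\deg g$ satisfies
\begin{equation}\label{eq:trial}
\|z_j\|_\cL\le C,\qquad \cL\big(g^2(h_j-1-C_1\tau^2)\big)\le0 .
\end{equation}
\end{proposition}
\begin{proof}
Each row of $\Psi$ has $O(\Lambda)$ non-zero entries, and each column has norm at most one. The matrix of the absolute values of its entries therefore has norm $O(\sqrt\Lambda)$. The blocks of $T$ have bounded size, and their entries have $\|\cdot\|_*\le C^m=\tau^{-O(1)}$. One gradient step thus multiplies $1+(\sum_\alpha\|z^{(i)}_\alpha\|_*^2)^{1/2}$ by at most $\Lambda\tau^{-O(1)}$. The bounds involving $\Theta$ follow.

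By Proposition~\ref{prop:block}, the inequalities $I\preceq T$, $T^2\preceq\kappa T\preceq\kappa^2I$, $0\preceq D\preceq I$ and $TDT\preceq T$ may be used under $\cL$. Put $v=\Psi\varrho^{(i)}$, so that $\varrho^{(i+1)}=\varrho^{(i)}-\Psi^\T Tv/\kappa$. Since $\varrho^{(i)}$ takes values in the range of $\Psi^\T$, \eqref{eq:frame} gives $\|v\|_\cL\ge\|\varrho^{(i)}\|_\cL/2$. Hence
\[
\|\varrho^{(i+1)}\|_\cL^2\le\|\varrho^{(i)}\|_\cL^2-\frac2\kappa\cL(v^\T Tv)+\frac1{\kappa^2}\cL(v^\T T^2v)\le\Big(1-\frac1{4\kappa}\Big)\|\varrho^{(i)}\|_\cL^2 .
\]
As $\|\varrho^{(0)}\|_\cL\le\kappa$, we obtain $\|z\|_\cL\le C$, $\|q\|_\cL\le C$ and $\|\Pi Tq\|_\cL\le2\|\varrho^{(m)}\|_\cL\le\tau^2$.

Define the polynomial displacement $u(x)\in U$ by $Bu=Tq-\Pi Tq$. Testing \eqref{eq:pmi} with the vector $(1,u)$ and using $f^\T u=q^\T Bu$, we get
\[
1\ge\cL\big(2q^\T Bu-(Bu)^\T DBu\big)\ge\cL\big(2q^\T Tq-q^\T TDTq\big)-C_1\tau^2\ge\cL(h)-C_1\tau^2 .
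\]
This is \eqref{eq:trial} for $g=1$. For a general $g$ with $\cL(g^2)>0$, apply it to $\cL(g^2\,\cdot)/\cL(g^2)$, which is feasible at order $r-\deg g$. If $\cL(g^2)=0$, the expression in \eqref{eq:trial} vanishes by the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Recovering feasible upper bounds}

First-order moments average over distinct good designs, and the average may be a poor design. We therefore sample from $\cL$. Although $\cL$ need not come from a probability measure, it behaves like one on every path of the tree, and this turns out to be enough.

\begin{theorem}\label{th:sos}
Let Assumptions~\ref{ass:solvable}--\ref{ass:lattice} hold, let $\varepsilon\in(0,1)$, and let $\overline c_j\ge(1+\varepsilon)c_j(a^+)$ for all $j$. If
\begin{equation}\label{eq:order}
r\ge\big(\varepsilon^{-1}\log n\big)^{C\log(2/\varepsilon)},
\end{equation}
then every $\cL$ feasible at order $r$ yields a feasible design of weight at most $\cL(w)+\varepsilon W$. In particular, $w^{(r)}\le w^*\le w^{(r)}+\varepsilon W$.
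\end{theorem}
\begin{proof}
Let $\tau$ be a sufficiently small constant multiple of $\varepsilon^4$, and put $\nu=\lceil\Theta/\tau^4\rceil$. All degrees below are bounded by a fixed power of $\Theta$. Thus \eqref{eq:order} justifies each use of Propositions~\ref{prop:block}, \ref{prop:products} and~\ref{prop:trial}.

\emph{Step 1: local probability laws.} The numbers $\cL(z_\alpha^2)$ are non-negative and have a bounded sum. By Proposition~\ref{prop:lost} with $p=O(\tau^{-4})$, there is a dissection in which their sum over the lost modes of all load cases is at most $\tau^4$. Fix this dissection, and ignore the modes with $\beta_\alpha=0$.

We attach signs $\sigma\in\{\pm1\}$ to the vertices of the tree. Each sign has a polynomial \emph{mean} $g_\sigma$ with $\|g_\sigma\|_*\le1$. For each kept mode $\alpha$ of each load case, its block receives $\nu$ signs with mean $z_\alpha/\beta_\alpha$. Each leaf $e$ receives $\nu$ signs with mean $x_e/2$. For an assignment $\omega$ of values to a set of signs, put
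\[
\pi_\omega(x)=\prod_\sigma\tfrac12\big(1+\omega_\sigma g_\sigma(x)\big).
\]
For fixed $x\in[-1,1]^n$, this is the law of independent signs with the given means. By Proposition~\ref{prop:products}, the numbers $\cL(\pi_\omega)$ form a probability law on any set of at most $\Theta^C$ signs. These laws are consistent under taking marginals.

\emph{Step 2: sampling.} The \emph{mass} of a vertex is the sum of $\kappa\mu_{j,e}^2$ over all load cases and all leaves in its subtree. Call a vertex \emph{heavy} if its mass exceeds $\tau^3/\Theta$. Ancestors of heavy vertices are heavy, and there are at most $(\Lambda+1)\Theta^2/\tau^3$ heavy vertices.

First sample the signs of all heavy vertices jointly. Then process the other vertices from the top down. Sample the signs of each from their conditional law given the signs of its ancestors and of the heavy vertices, using independent randomness. For every $e$, the signs of the heavy vertices and of the path from the root to $e$ then have the joint law $\cL(\pi_\omega)$.

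Let $\hat z_\alpha$ be $\beta_\alpha$ times the average of the signs of $\alpha$, with $\hat z_\alpha=0$ for lost modes. Let $\hat x_e$ be twice the average of the signs of $e$, clipped to $[-1,1]$. Put $\hat D=D(\hat x)$ and $\hat q=q^0+\Psi\hat z$. The field $\hat q$ is exactly equilibrated, so \eqref{eq:complementary} gives
\[
c(\hat x)\le\Phi:=\sum_e\hat q_e^\T\hat D_e^{-1}\hat q_e .
\]
The $e$-th term lies in $[0,\kappa\mu_e^2]$ and depends only on the signs on the path to $e$.

\emph{Step 3: comparing $\Phi$ with $h$.} Consider fields $v$ whose part $v_e$ is a polynomial in $x$ that also depends on the values $\omega$ of the signs of the heavy vertices and of the path to $e$. By Proposition~\ref{prop:products},
\[
\tn{v}^2=\sum_e\sum_\omega\cL\big(\pi_\omega\|v_e(\omega,\cdot)\|^2\big)
\]
is a positive semidefinite quadratic form on them. It equals $\|v\|_\cL^2$ if $v$ does not depend on the signs. Independence under $\pi_\omega(x)$ gives the polynomial identity
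\[
\sum_\omega\pi_\omega\Big\|\sum_{\alpha\text{ kept}}\psi_{\alpha,e}(\hat z_\alpha-z_\alpha)\Big\|^2=\frac1\nu\sum_{\alpha\text{ kept}}\|\psi_{\alpha,e}\|^2(\beta_\alpha^2-z_\alpha^2),
\]
whose value under $\cL$ is at most $\mu_e^2/\nu$. Adding the lost modes, we obtain $\tn{\hat q-q}\le2\tau^2$.

Next, $\sum_\omega\pi_\omega(\hat D_e^{-1}-T_e)^2$ is a matrix polynomial in $x_e$ alone. For $x_e\in[-1,1]$, the mean square of $\hat x_e-x_e$ under $\pi_\omega(x)$ is at most $4/\nu$. By \eqref{eq:T} and the Lipschitz continuity of $D_e^{-1}$, this matrix polynomial is at most $C\tau^4I$ on $[-1,1]$. Proposition~\ref{prop:block} gives $\tn{(\hat D^{-1}-T)q}\le C\tau^2$.

Let $\Omega$ be any event determined by the signs of the heavy vertices, and put $\pi_\Omega=\sum_{\omega\in\Omega}\pi_\omega$. Multiply the identity
\[
\hat q_e^\T\hat D_e^{-1}\hat q_e-q_e^\T T_eq_e=(\hat q_e-q_e)^\T\hat D_e^{-1}(\hat q_e+q_e)+q_e^\T(\hat D_e^{-1}-T_e)q_e
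\]
by $\mathbf 1_\Omega\pi_\omega$, apply $\cL$, and sum over $\omega$ and $e$. The Cauchy--Schwarz inequality for $\tn{\cdot}$ yields
\begin{equation}\label{eq:compare}
\mathbb E[\mathbf 1_\Omega\Phi]\le\cL(\pi_\Omega h)+C\tau^2 .
\end{equation}

\emph{Step 4: conditioning the compliance constraint.} To use \eqref{eq:trial}, we approximate $\pi_\Omega$ by a square. Put $\zeta=\tau^2/\Theta$. A Bernstein polynomial $\phi$ of $\sqrt y$, of degree $\zeta^{-O(1)}$, satisfies $|y-\phi(y)^2|\le\zeta$ on $[0,1]$. Thus $\zeta^2-(y-\phi^2)^2=\sigma_0+y(1-y)\sigma_1$ with univariate sums of squares. Substitute $y=\pi_\Omega$ and put $g=\phi(\pi_\Omega)$. Both $\pi_\Omega$ and $1-\pi_\Omega$ are sums of polynomials $\pi_\omega$, so Proposition~\ref{prop:products} gives $\|\pi_\Omega-g^2\|_\cL\le\zeta$.

Let $h'=h-1-C_1\tau^2$. The same proposition, applied to $(\|h'\|_*-h')(\|h'\|_*+h')$, shows that $\|h'\|_\cL\le\|h'\|_*\le C\Theta$. By \eqref{eq:trial}, $\cL(\pi_\Omega h')\le\cL(g^2h')+C\zeta\Theta\le C\tau^2$. Combining this with \eqref{eq:compare} and $\cL(\pi_\Omega)=\mathbb P(\Omega)$, we find
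\[
\mathbb E\big[\mathbf 1_\Omega(\Phi-1)\big]\le C\tau^2 .
\]
Take for $\Omega$ the event that the conditional mean of $\Phi$, given the signs of the heavy vertices, exceeds $1+\tau$. It follows that $\mathbb P(\Omega)\le C\tau$.

Given these signs, the maximal subtrees without heavy vertices contribute to $\Phi$ independently. Each contribution lies between zero and the mass of the subtree. The conditional variance of $\Phi$ is therefore at most $(\tau^3/\Theta)\,\Theta=\tau^3$. By Chebyshev's inequality, with probability at least $1-C\tau$,
\begin{equation}\label{eq:good}
c_j(\hat x)\le1+2\tau\qquad\text{for all }j .
\end{equation}

\emph{Step 5: the weight.} The univariate polynomial $\sum_\omega\pi_\omega\hat x_e$ is at most $x_e+2/\sqrt\nu$ on $[-1,1]$. By Proposition~\ref{prop:block}, $\mathbb E\,w(\hat x)\le\cL(w)+\tau W$. All weights lie in an interval of length $W$. Hence some outcome satisfies both \eqref{eq:good} and $w(\hat x)\le\cL(w)+C\tau W$.

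The margin assumption gives $\overline\Delta_j\ge\varepsilon/2$, so \eqref{eq:good} implies $\Delta_j(\hat x)\le(1+4\tau/\varepsilon)\overline\Delta_j$. If $\tau\le\varepsilon^4/(32\kappa)$, Proposition~\ref{prop:repair} applies with $\theta=\varepsilon/2$. It produces a feasible design of weight at most $\cL(w)+(C\tau+\varepsilon/2)W\le\cL(w)+\varepsilon W$.
\end{proof}

\section{Examples}\label{sec:examples}

We check the assumptions for two standard classes of structures. We then show that the problem remains hard to solve exactly under these assumptions.

\subsection{Multi-story building frames}

Take a box of bounded aspect ratio, or a union of boundedly many such boxes. This allows L-shaped plans, setbacks and courtyards. Place a rigidly jointed Euler--Bernoulli beam on every lattice edge, and add any diagonals within the cells. Let the materials and cross-section shapes come from a fixed finite list, and let the areas range over a fixed interval of positive numbers.

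The kernel of a beam's stiffness matrix consists of the rigid motions. Beams that meet at a node share all its degrees of freedom, so only rigid motions leave all edges of a cell unstrained. Assumptions~\ref{ass:contrast} and~\ref{ass:lattice} thus hold with constants independent of the numbers of stories and bays. Since $W=O(w^*)$, Theorem~\ref{th:main} finds a feasible design of weight at most $(1+\varepsilon)w^*$ in polynomial time, for any placement of supports and loads that satisfies Assumption~\ref{ass:solvable}.

\begin{remark}
The proof of Theorem~\ref{th:catalog} does not use the polynomial form \eqref{eq:stiffness}. It needs only $\kappa^{-1}I\preceq D_e\preceq I$ for each catalog entry, and so it also covers tables of commercial profiles with arbitrary weights.
\end{remark}

\subsection{Continuum topology optimization}

Mesh one of the same domains by fully integrated bilinear or trilinear elements of a fixed elastic material, with the element matrix $K_e^{\mathrm{solid}}$. The SIMP interpolation with an ersatz material \citep{BS04} is
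\[
K_e(a_e)=\big(\kappa^{-1}+(1-\kappa^{-1})a_e^3\big)K_e^{\mathrm{solid}},\qquad a_e\in[0,1].
\]
Every cell is rigid, and the contrast is $\kappa$. Corollary~\ref{cor:compliance} therefore gives a polynomial-time approximation scheme for unfiltered minimum-compliance topology optimization in two and three dimensions, with the volume constraint met exactly. The catalog $\{0,1\}$ gives the same for black-and-white designs.

\subsection{Braced frames that are hard to optimize exactly}

\begin{theorem}\label{th:hard}
Problem \eqref{eq:problem} is NP-hard for planar frames on a square lattice with one load case that satisfy Assumptions~\ref{ass:solvable}--\ref{ass:lattice} with $\kappa=4$ and a fixed $\gamma$. Unless $\mathrm P=\mathrm{NP}$, no Turing machine finds a feasible design of weight at most $w^*+\varepsilon W$ for these frames in time polynomial in $n$ and $1/\varepsilon$.
\end{theorem}
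\begin{proof}
The following problem is NP-complete \citep{MR01}. We are given a planar cubic bipartite graph whose two classes are called variables and clauses. Is there a set of variables that contains exactly one neighbor of each clause?

Attach a pendant edge to each variable. The resulting planar graph has maximum degree four. It can thus be drawn, in polynomial time, on a square lattice of polynomial size with the edges as internally disjoint lattice paths \citep{Valiant81}. Double the drawing, so that all paths have even length, and shorten each pendant path to its first lattice edge.

Put a beam of unit length on every edge of the square lattice, and fix all translations. Leave the rotation free at the nodes of the drawing other than the far ends of the pendant beams, and clamp all remaining nodes. Beam $e$ has the axial stiffness $a_e$ and the bending stiffness $\iota_ea_e^2$. Its stiffness matrix for the two end rotations is
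\[
\iota_ea_e^2\begin{pmatrix}4&2\\2&4\end{pmatrix}.
\]
Beams on the paths from variables to clauses have $\iota_e=1$ and $\rho_e=2$. Pendant beams have $\iota_e=9/2$ and $\rho_e=3$. Both kinds have $a_e\in[1,2]$. All other beams have $\iota_e=\rho_e=a_e^-=a_e^+=1$. Assumptions~\ref{ass:contrast} and~\ref{ass:lattice} hold after a fixed change of units.

Put $t_e=(a_e^2-1)/3\in[0,1]$, and let $u$ be the unit rotation of all free nodes. Then
\[
\mathbf K(a)u=\mathbf K(a^-)u+18\,\sigma(t),
\]
where $\sigma_v(t)$ is the sum of $t_e$ over the path beams at $v$, plus $3t_e$ for a pendant beam at $v$. Let $g_v$ equal $3$ at variables, $2$ at clauses, and $1$ at the other free nodes. Choose $f=\mathbf K(a^-)u+18g$ and $\overline c=f^\T u$.

Consider binary solutions of $\sigma(t)=g$. At a variable, the first beams of its three paths must have a common value. The values alternate along each path, so the last beam has the opposite value. At a clause, exactly one last beam has the value zero. Hence a binary solution exists if and only if the answer to the given instance is yes.

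The system always has a fractional solution, with the value $1/3$ on the first beams and $2/3$ on the pendant ones. The corresponding design has the displacement $u$ and the compliance $\overline c$. The design $a^+$ is at least as stiff, and strictly stiffer in the direction $u$. So $c(a^+)<\overline c$, and Assumption~\ref{ass:solvable} holds.

Let $\varrho=f-\mathbf K(a)u=18(g-\sigma(t))$. We have
\[
c(a)-\overline c=\varrho^\T u+\varrho^\T \mathbf K(a)^{-1}\varrho,\qquad \varrho^\T u=18\Big(\sum_vg_v-\sum_e\rho_et_e\Big).
\]
Also, $a_e-1=t_e+(a_e-1)(2-a_e)/3$. With $w_0=w(a^-)+\sum_vg_v$, every feasible design therefore satisfies
\begin{equation}\label{eq:gap}
w(a)-w_0\ge\frac1{18}\varrho^\T \mathbf K(a)^{-1}\varrho+\frac13\sum_e\rho_e(a_e-1)(2-a_e).
\end{equation}
A binary solution gives a feasible design of weight $w_0$.

Conversely, suppose that a feasible design has $w(a)<w_0+c_0$ for a small absolute constant $c_0>0$. Since $\|\mathbf K(a)\|$ is bounded, \eqref{eq:gap} shows that each $t_e$ is within $O(c_0)$ of $\{0,1\}$ and that each $|g_v-\sigma_v(t)|$ is $O(\sqrt{c_0})$. After rounding $t$, the residuals are integers of modulus less than one, so they vanish.

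Thus $w^*=w_0$ for yes-instances and $w^*\ge w_0+c_0$ for no-instances. As $W\le3n$, the accuracy $\varepsilon=c_0/(6n)$ distinguishes the two cases.
\end{proof}

\section{Results and discussion}\label{sec:discussion}

We have determined the approximability of minimum-weight design for lattice frames with bounded contrast. Exact optimization is NP-hard, and a cost polynomial in $1/\varepsilon$ is excluded unless $\mathrm P=\mathrm{NP}$. Nevertheless, every fixed accuracy can be reached and certified in polynomial time, with an exponent that does not depend on the accuracy. The reason is that the self-stresses have a stable local multilevel expansion, so that the force field passes only a few numbers from one scale to the next.

The same structure bears on the hierarchy of \citet{Tyburec22}. On these frames, the order needed for a fixed gap grows only polylogarithmically with the number of elements. Sampling along the tree recovers matching feasible designs even when the minimizers form a disconnected set.

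These are results about complexity, and we do not propose the algorithm for practical use. Its constants are very large and grow rapidly with the contrast $\kappa$ and the geometric parameter $\gamma$. In particular, the theorems do not cover elements that may vanish without a background stiffness, general ground structures with long members, or a growing number of load cases. The formulation of \citet{Tyburec22} allows all three.

Three questions remain open. The first is whether the order in Theorem~\ref{th:sos} can be made independent of $n$. The second is whether Assumption~\ref{ass:contrast} can be dropped on a lattice. The third is whether the constants can be made uniform over slender towers and slabs, for which it would suffice to extend Proposition~\ref{prop:caccioppoli}.

\appendix
\section{A discrete Korn inequality}\label{app:korn}

\begin{proposition}
Let Assumption~\ref{ass:lattice} hold. Let $X$ be a cube of side $\ell\ge1$, and let $X'$ be its $3\ell$-neighborhood. There is an explicit space $\mathcal R_X$ of nodal fields on $V\cap X$, of dimension at most $6\gamma$, such that
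\[
\min_{v\in\mathcal R_X}\|u-v\|_{V\cap X}\le C\ell\,\|1_{X'}Bu\|\qquad\text{for all nodal fields }u .
\]
\end{proposition}
\begin{proof}
Take one of the cubes of Assumption~\ref{ass:lattice} that has nodes in $X$. These nodes lie in a closed subcube $\Omega$ with integer corners and side between $1$ and $2\ell$. All elements whose nodes lie in $\Omega$ are anchored in $X'$.

Let $\tilde u$ be the piecewise multilinear interpolant of the translations of $u$ on $\Omega$. For a unit cell $Q$, let $\delta_Q$ be the distance of $u|_Q$ from the rigid motions. Cell rigidity gives $\sum_{Q\subset\Omega}\delta_Q^2\le C\|1_{X'}Bu\|^2$. The interpolation reproduces rigid motions, and a rigid motion with zero translations on $Q$ is zero. Equivalence of norms in finite dimension therefore gives
\begin{equation}\label{eq:cell}
\|\operatorname{sym}\nabla\tilde u\|_{L^2(Q)}\le C\delta_Q,\qquad \|u\|_{V\cap Q}\le C\big(\|\tilde u\|_{L^2(Q)}+\delta_Q\big).
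\end{equation}
By the classical Korn--Poincar\'e inequality on the unit cube and scaling, there is a rigid motion $v$ with $\|\tilde u-\tilde v\|_{L^2(\Omega)}\le C\ell\|\operatorname{sym}\nabla\tilde u\|_{L^2(\Omega)}$. Apply the second inequality of \eqref{eq:cell} to $u-v$ and sum the squares over the cells. This yields $\|u-v\|_{V\cap\Omega}\le C\ell\|1_{X'}Bu\|$.

Finally, assign each node of $V\cap X$ to one of the at most $\gamma$ cubes that contain it. Let $\mathcal R_X$ consist of the fields that agree with a rigid motion on each of the resulting classes.
\end{proof}

\end{document}
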